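\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\artanh}{artanh}

\title{\bf Exact QSR-Dissipativity and $L_2$-Stability Conditions for Event-Triggered Networked Control Systems with Given Passivity Indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A plant and a controller, each known only through passivity indices $(\nu,\rho)$ with $4\nu\rho<1$, exchange their outputs through two event-triggered samplers with relative thresholds in $[0,1]$. Rahnama, Xia and Antsaklis gave sufficient conditions for the \emph{QSR-dissipativity} and $L_2$-stability of this loop. In this report we characterize the QSR supply rates that hold for every plant and controller with the given indices, and we find in closed form the exact set of thresholds that guarantee finite-gain $L_2$-stability. This set depends on the number $m$ of channels. It is the same for all $m\ge2$. For $m=1$ it can be strictly larger, by a factor of at most $1+\sqrt2$, and this constant is sharp. The necessity proofs use the actual samplers, trajectories without Zeno behavior, and subsystems with direct feedthrough. The destabilizing subsystems can be taken finite-dimensional, linear and time-invariant if $m\ge2$, and also if $m=1$, both thresholds are positive and the parameters lie outside the closure of the stability region.
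\end{abstract}

\section{Introduction}

In a networked control system (NCS), the plant and the controller share a communication medium, and every transmission uses part of a limited resource \cite{hespanha}. Event-triggered control saves transmissions by sending a signal only when the value held by the receiver has become too inaccurate \cite{tabuada}. With a relative threshold $\delta$, the output $y$ is sent when its error $e$ satisfies $|e|^2>\delta|y|^2$. The designer then needs to know how large $\delta$ may be.

Passivity indices allow this question to be posed without a model of either subsystem. This approach was developed in \cite{yu,zhu}. Rahnama, Xia and Antsaklis \cite[Theorem 10]{rxa} placed a sampler on both outputs, derived a QSR supply rate for the loop, and deduced a sufficient condition for $L_2$-stability. Their condition requires, at least, that each output passivity index exceed the corresponding threshold by more than $1/4$. Later work added free parameters to the estimates and treated delays, quantization and packet losses \cite{rxa2}. These conditions are also only sufficient.

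Exact conditions are known for several loops without samplers. For two subsystems there are converse passivity and conic sector theorems \cite{khong,cyrus}. For longer cycles, the secant criterion \cite{sontag,arcak} treats output strictly passive blocks. Pates \cite{pates} gave an exact closed-form criterion for linear blocks described by scaled copies of one disk. Blocks of different shapes can be studied through products of sets in the complex plane \cite{polyak,farouki}, scaled relative graphs \cite{chaffey}, and phase or mixed gain and phase conditions \cite{chen,yang}. An event-triggered loop differs from these settings in two ways. Its four blocks have four different sectors in general, so the formula of \cite{pates} does not apply. Moreover, two of the blocks are fixed operators that obey their sector bounds at each instant, so the usual converse theorems do not apply either.

We replace the theorem of \cite{rxa} by necessary and sufficient conditions, for indices of either sign with $4\nu\rho<1$. Theorem \ref{thm:qsr} describes all QSR supply rates guaranteed by the indices. Theorems \ref{thm:multi} and \ref{thm:single} give the exact stability region in closed form, for $m\ge2$ channels and for one channel. The two regions can differ. Hence no condition that is valid in all dimensions, including any obtained by optimizing scalar S-procedure multipliers, is exact for all single-channel loops. Theorem \ref{thm:gap} shows that the sharp bound on the ratio of thresholds is $1+\sqrt2$. Theorem \ref{thm:lti} shows that restricting both subsystems to be linear does not enlarge the region for $m\ge2$, and can add only boundary points for $m=1$ with positive thresholds. Our counterexamples have direct feedthrough, which the model of \cite{rxa} allows, and their inputs have jumps. We do not claim necessity within the subclass of strictly proper systems.

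Section \ref{sec:back} collects definitions and classical facts, and Section \ref{sec:prob} states the problem. Section \ref{sec:main} contains the results, their proofs and examples. Section \ref{sec:con} concludes.

\section{Mathematical Background}\label{sec:back}

We write $|\cdot|$ for the Euclidean norm and identify $\R^2$ with $\mathbb C$ when convenient. A system with $m$ channels has the form
\begin{equation}\label{eq:sys}
\dot x=f(x,u),\qquad y=h(x,u),\qquad x\in X\subset\R^n,\quad u,y\in\R^m .
\end{equation}

\begin{definition}[\cite{willems,hill}]
A system is dissipative with supply rate $\omega$ if there is a storage function $V\ge0$ such that
\[
V(x(t_1))-V(x(t_0))\le\int_{t_0}^{t_1}\omega(u,y)\,dt
\]
along all solutions and for all $t_1\ge t_0$. It is QSR-dissipative if $\omega=u^TRu+2u^TSy+y^TQy$. It is finite-gain $L_2$-stable if it is dissipative with $\omega=\gamma^2|u|^2-|y|^2$ for some $\gamma$.
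\end{definition}

\begin{definition}
A system is input feed-forward output feedback passive (IF-OFP) with indices $(\nu,\rho)$ if it is dissipative with $\omega=u^Ty-\nu|u|^2-\rho|y|^2$.
\end{definition}

This supply rate is indefinite exactly when $4\nu\rho<1$. We leave aside the degenerate case in which it is semidefinite.

We use the bounded real lemma in the following form \cite{boyd}: a minimal realization of a stable real rational matrix $W$ with $\|W\|_\infty\le1$ is dissipative with supply rate $|u|^2-|y|^2$. We also need the Rudin--Shapiro signs.

\begin{theorem}[\cite{rudin}]\label{thm:rs}
There are signs $\varsigma_n=\pm1$ such that $\bigl|\sum_{n=1}^{l}\varsigma_ne^{\mathrm{i}nt}\bigr|\le5\sqrt l$ for all $l\ge1$ and all real $t$.
\end{theorem}

\section{Problem Statement}\label{sec:prob}

The subscript $i\in\{p,c\}$ refers to the plant or the controller. Fix indices with $4\nu_i\rho_i<1$ and thresholds $\delta_i\in[0,1]$, and put
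\[
\omega_i(u,y)=u^Ty-\nu_i|u|^2-\rho_i|y|^2,\qquad d_i=\sqrt{1-4\nu_i\rho_i},\qquad\sigma_i=\sqrt{\delta_i}.
\]
Since $\omega_i$ is indefinite, we can fix a real $D_i\ne0$ with $c_i:=D_i-\nu_i-\rho_iD_i^2>0$. A pair $(G_p,G_c)$ of systems \eqref{eq:sys} is \emph{admissible} if $G_i$ is IF-OFP with indices $(\nu_i,\rho_i)$.

The loop has input $w=(w_1,w_2)$ and output $y=(y_p,y_c)$, and is defined by
\begin{equation}\label{eq:loop}
u_p=w_1-\hat y_c,\qquad u_c=w_2+\hat y_p .
\end{equation}
Each sampler has its own event times, starting at $t_0=0$:
\begin{equation}\label{eq:trig}
t_{k+1}=\inf\{t>t_k:|y_i(t)-y_i(t_k)|^2>\delta_i|y_i(t)|^2\},\qquad \hat y_i=y_i(t_k)\ \text{ on }[t_k,t_{k+1}).
\end{equation}
By convention, $\delta_i=0$ means that the sampler is absent and $\hat y_i=y_i$. Thus all three architectures of \cite{rxa} are covered.

A \emph{regular solution} satisfies \eqref{eq:sys}--\eqref{eq:trig} on $[0,\infty)$, has piecewise continuous and right-continuous signals, and has strictly increasing event times with no finite accumulation point. Along such a solution,
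\begin{equation}\label{eq:sector}
|\hat y_p-y_p|\le\sigma_p|y_p|,\qquad|\hat y_c-y_c|\le\sigma_c|y_c| .
\end{equation}
With feedthrough the loop equations can be implicit at events, and relative rules need not keep events apart \cite{borgers}. We therefore do not fix one solution concept. The \emph{solutions} may be any class of locally square integrable trajectories that contains the regular solutions and satisfies \eqref{eq:sys}, \eqref{eq:loop} and \eqref{eq:sector} almost everywhere. Our results hold for each such choice, because the sufficiency proofs use only these relations and the counterexamples are regular. As in \cite{rxa}, stability is an estimate along solutions and does not assert their existence.

We ask which supply rates hold for every admissible pair, and we seek the \emph{stability region}
\[
\St_m=\{(\delta_p,\delta_c)\in[0,1]^2:\text{ the loop is finite-gain $L_2$-stable for every admissible pair}\},
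\]
where $m$ is the number of channels. The gain is allowed to depend on the pair.

\section{Main Results}\label{sec:main}

\subsection{\emph{QSR-dissipativity} Analysis - Any Number of Channels}

\subsubsection{Trajectories of the Event-Triggered Loop}

Short pulses can place the held value anywhere in the sector \eqref{eq:sector}, up to an arbitrarily small error.

\begin{lemma}\label{lem:sampler}
Consider one sampler on $J=[j,j+1)$, where either $j=0$ or the value held just before time $j$ is nonzero. Let $y^*,\hat y^*\in L_2(J)$ satisfy $|\hat y^*-y^*|\le\sigma|y^*|$, and let $\eps>0$. There is a right-continuous step function $y$ on $J$ that causes finitely many events, has nonzero held values, and satisfies
\[
\|y-y^*\|_{L_2(J)}+\|\hat y-\hat y^*\|_{L_2(J)}\le\eps .
\]
\end{lemma}

\begin{proof}
Approximate $(y^*,\hat y^*)$ by a step function, and replace each value by a nearest point of the closed cone $\{(v,\hat v):|\hat v-v|\le\sigma|v|\}$. This at most doubles the error. Points with $\hat v\ne0$ are dense in the cone, so we may assume that $\hat v\neq0$ on each step. If $\sigma=0$ we are done.

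Otherwise consider a step with value $(v,\hat v)$. Let $v_0\ne0$ be the value held before it; at time $0$ take any $v_0\neq0$. Choose $L>2|\hat v|/|v_0|$, and let $y$ take the values $-Lv_0$, $\hat v$ and $v$ in succession. Since $\sigma\le1$, the first two values are transmitted. The third is not. Making the first two intervals short enough gives the estimate.
\end{proof}

Let $\mathcal C$ be the cone of vectors $\xi=(u_p,y_p,\hat y_p,u_c,y_c,\hat y_c)\in\R^{6m}$ satisfying \eqref{eq:sector}. By \eqref{eq:loop}, $w$ is a linear function of $\xi$. The next construction uses an energy tank, a standard device in passivity-based robotics \cite{franken}.

\begin{lemma}\label{lem:tank}
Let $\xi^1,\dots,\xi^r\in\mathcal C$ satisfy $\sum_l\omega_i(u_i^l,y_i^l)\ge0$ for $i=p,c$. Let $\xi^*$ be the function of period $r$ that equals $\xi^l$ on $[l-1,l)$. Then some admissible pair of smooth two-state systems has a regular solution $\xi$, starting from the zero state, with $\xi-\xi^*\in L_1\cap L_2$.
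\end{lemma}

\begin{proof}
Let $\chi:\R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. For a smooth function $v_i$ consider
\begin{equation}\label{eq:tank}
\dot E_i=\omega_i(u_i,y_i),\qquad\dot\tau_i=\chi(E_i),\qquad y_i=D_iu_i+\chi(E_i)v_i(\tau_i).
\end{equation}
When $E_i\le1$ we have $\dot E_i=c_i|u_i|^2\ge0$. Hence $X=\{E_i\ge0\}$ is invariant, $E_i$ is a storage function, and the pair is admissible.

Choose smooth functions $v_i^*$ that vanish on $(-\infty,1]$ and are within $2^{-j}$ of $y_i^*-D_iu_i^*$ in $L_2[j,j+1)$ for every $j\ge1$. On $[0,1)$ take $u_i$ constant with $c_i|u_i|^2=E_0>0$, and $y_i=D_iu_i$. Put
\[
\tau_0=\int_0^1\chi(E_0t)\,dt,\qquad v_i(\tau)=v_i^*(\tau-\tau_0+1).
\]
Then \eqref{eq:tank} holds on $[0,1)$, with $E_i(1)=E_0$ and $\tau_i(1)=\tau_0$.

On each $[j,j+1)$ with $j\geq1$, obtain $y_i$ from Lemma \ref{lem:sampler} with $\eps=2^{-j}$, and set $u_i=(y_i-v_i^*)/D_i$. Then $\|\xi-\xi^*\|_{L_2[j,j+1)}\le C2^{-j}$ with $C$ independent of $E_0$. The function $\xi^*$ is bounded and its supply over a period is nonnegative. It follows that $\int_1^t\omega_i(u_i,y_i)\ge-C'$ for all $t\geq1$, with $C'\ge0$ independent of $E_0$. Take $E_0=C'+2$. For $t\ge1$ we then have $E_i\ge2$ and $\tau_i=\tau_0+t-1$, so \eqref{eq:tank} holds. Finally, define $w$ by \eqref{eq:loop}.
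\end{proof}

\subsubsection{\emph{QSR-dissipativity} and $L_2$-stability for NCS}

The following theorem is a lossless multiplier result in the spirit of \cite{megretski}. The sampler constraints receive no multipliers and are kept pointwise, which will matter when $m=1$.

\begin{theorem}\label{thm:qsr}
Let $\omega(w,y)=w^TRw+2w^TSy+y^TQy$, with real $2m\times2m$ matrices $Q,S,R$. The loop is dissipative with supply rate $\omega$ for every admissible pair if and only if there are $\lambda_p,\lambda_c\ge0$ such that
\begin{equation}\label{eq:qsr}
\lambda_p\,\omega_p(w_1-\hat y_c,y_p)+\lambda_c\,\omega_c(w_2+\hat y_p,y_c)\le\omega(w,y)
\end{equation}
for all $w$ and all vectors satisfying \eqref{eq:sector}.
\end{theorem}

\begin{proof}
If \eqref{eq:qsr} holds, then $\lambda_pV_p+\lambda_cV_c$ is a storage function.

Conversely, the finite sums of vectors $(\omega_p,\omega_c,-\omega)(\xi)$ with $\xi\in\mathcal C$ form a convex cone in $\R^3$. If this cone met the open positive orthant, Lemma \ref{lem:tank} would give a solution with $\int_0^t\omega\to-\infty$, contradicting dissipativity. By separation there is a nonzero $(\lambda_p,\lambda_c,\lambda_0)\ge0$ with $\lambda_p\omega_p+\lambda_c\omega_c\le\lambda_0\omega$ on $\mathcal C$. At a point with $\hat y_i=y_i=D_iu_i\ne0$, both $\omega_i$ are positive. Hence $\lambda_0>0$, and we divide by it.
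\end{proof}

The proof of \cite[Theorem 10]{rxa} verifies \eqref{eq:qsr} for one triple $(Q,S,R)$ with $\lambda_p=\lambda_c=1$.

To study stability, let $\K_m$ be the cone of $z=(y_p,\hat y_p,y_c,\hat y_c)\in\R^{4m}$ satisfying \eqref{eq:sector}, and put
\[
\phi_p(z)=\omega_p(-\hat y_c,y_p),\qquad\phi_c(z)=\omega_c(\hat y_p,y_c),\qquad\phi=(\phi_p,\phi_c).
\]
Inequalities for $\phi$ are componentwise. The four blocks of the loop can be described in a common form. Let $(x_1,\dots,x_4)=z$ and $x_5=-x_1$, and define
\[
q_j(x,x')=2x^Tx'-\alpha_j|x|^2-\beta_j|x'|^2,\qquad r_j=\sqrt{1-\alpha_j\beta_j},
\]
where
\[
\alpha=(1-\delta_p,\,2\nu_c,\,1-\delta_c,\,2\nu_p),\qquad\beta=(1,\,2\rho_c,\,1,\,2\rho_p),\qquad r=(\sigma_p,\,d_c,\,\sigma_c,\,d_p).
\]
Then $z\in\K_m$ and $\phi(z)\ge0$ hold together exactly when $q_j(x_j,x_{j+1})\ge0$ for $j=1,\dots,4$. A nonzero such $z$ with all $x_j\in\R^2$ will be called a \emph{cycle}.

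\begin{lemma}\label{lem:stab}
The following statements are equivalent.
\begin{itemize}
\item[(a)] $(\delta_p,\delta_c)\in\St_m$.
\item[(b)] There is $\lambda>0$ with $\phi_p+\lambda\phi_c<0$ on $\K_m\setminus\{0\}$.
\item[(c)] There are no $z',z''\in\K_m$, not both zero, with $\phi(z')+\phi(z'')\ge0$.
\end{itemize}
When they hold, one gain bound serves all admissible pairs. For $m\ge2$, they hold if and only if there is no cycle.
\end{lemma}

\begin{proof}
Assume (b). By compactness and \eqref{eq:sector}, there are $\eps,C,\gamma>0$ such that, on $\mathcal C$,
\[
\omega_p+\lambda\omega_c\le-2\eps|y|^2+C|w||y|+C|w|^2\le\eps(\gamma^2|w|^2-|y|^2).
\]
This gives (a) with a common gain. If (c) fails, apply Lemma \ref{lem:tank} to $z'$ and $z''$ with $u_p=-\hat y_c$ and $u_c=\hat y_p$. The resulting solution has $w\in L_2$ and $y\notin L_2$, so (a) fails.

Assume (c), and consider the compact convex hull of $\{\phi(z):z\in\K_m,\ |z|=1\}$. If it met the closed positive quadrant, moving in the direction $(1,1)$ would give a boundary point of the hull in that quadrant. By Carath\'eodory's theorem in a supporting line, this point is a convex combination of two values of $\phi$, contrary to (c). Strict separation therefore gives nonnegative weights for which the weighted sum of $\phi_p$ and $\phi_c$ is negative on the hull. A small perturbation makes both weights positive, and (b) follows.

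Let $m\ge2$. A cycle violates (c). Conversely, stack a pair violating (c) to get $x_j\in\R^{2m}$ with all $q_j\ge0$. These inequalities persist if the lengths are kept and the angles between consecutive vectors are decreased. If some $x_j=0$, replace $x_l$ by the real number $|x_l|$ for $l<j$ and by $-|x_l|$ for $l>j$. Otherwise, as in \cite{sontag}, the four angles sum to at least $\pi$ because $x_5=-x_1$. Decrease them until their sum is $\pi$, and lay the vectors out in a half-plane. In both cases we obtain a cycle.
\end{proof}

\subsection{$L_2$-stability Analysis - Two or More Channels}

Define
\begin{gather*}
P=4\rho_p\rho_c,\qquad N=4\nu_p\nu_c(1-\delta_p)(1-\delta_c),\\
\mu=\max\bigl\{0,\ 2\max(\sigma_p,\sigma_c,d_p,d_c)-(\sigma_p+\sigma_c+d_p+d_c)\bigr\}.
\end{gather*}

\begin{theorem}\label{thm:multi}
Let $m\ge2$, $4\nu_i\rho_i<1$ and $\delta_i\in[0,1]$. Then $(\delta_p,\delta_c)\in\St_m$ if and only if
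\begin{equation}\label{eq:main}
4(\rho_p+\nu_c)(\rho_c+\nu_p)+\mu^2>\delta_p+\delta_c+2d_pd_c\sqrt{\delta_p\delta_c}+4\nu_p\nu_c(\delta_p+\delta_c-\delta_p\delta_c)
\end{equation}
and at least one of the following holds:
\begin{itemize}
\item[(i)] $\rho_p,\rho_c>0$ and $P\ge N$;
\item[(ii)] $\nu_p,\nu_c>0$, $\delta_p,\delta_c<1$ and $N\ge P$;
\item[(iii)] one subsystem $i$ has $\nu_i,\rho_i\le0$ and $d_i=\max(\sigma_p,\sigma_c,d_p,d_c)$, the other has two positive indices, and $\delta_p,\delta_c<1$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:stab} we must decide when a cycle exists. We have $P=\prod\beta_j$ and $N=\prod\alpha_j$, and \eqref{eq:main} reads
\begin{equation}\label{eq:PNT}
P+N+T>0,\qquad T:=2+\mu^2-\sum_jr_j^2-2\prod_jr_j .
\end{equation}
Condition (i) says that all $\beta_j>0$ and $P\ge N$. Condition (ii) says that all $\alpha_j>0$ and $N\ge P$. Condition (iii) says that one block has $\alpha_j,\beta_j\le0$ and the largest $r_j$, while the other six coefficients are positive. We use only that each block has $r_j>0$ or $\alpha_j=\beta_j=1$. We may therefore relabel the blocks cyclically. We may also reverse their order, which exchanges $\alpha$ with $\beta$ and (i) with (ii). Neither operation affects $T$ or the existence of a cycle.

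\medskip\noindent\emph{Step 1: $T$ is the minimum of a trace.}
For $\eta_j\in\mathbb C$ with $|\eta_j|=r_j$, let $H_j$ be the real-linear map $x\mapsto\eta_j\bar x$. It is symmetric with eigenvalues $\pm r_j$, and it is diagonal when $\eta_j$ is real. Put
\[
M=(I+H_4)(I+H_3)(I+H_2)(I+H_1),\qquad\text{so that }\det M=PN .
\]
A product of an odd number of the $H_j$ has trace zero, and $H_jH_l$ is multiplication by $\eta_j\bar\eta_l$. Hence
\begin{equation}\label{eq:trace}
\tr M=2+\Bigl|\sum_j\eta_j\Bigr|^2-\sum_jr_j^2+2\re(\eta_4\bar\eta_3\eta_2\bar\eta_1)\ \ge\ T .
\end{equation}
Equality is attained. If the largest $r_j$ is at least the sum of the others, take that $\eta_j$ positive and the others nonpositive. Otherwise there is a convex quadrilateral inscribed in a circle with consecutive sides $r_1,\dots,r_4$ (a triangle if one side is zero). Take the $\eta_j$ to be its side vectors. They sum to zero. Opposite exterior angles sum to $\pi$, so $\eta_4\bar\eta_3\eta_2\bar\eta_1=-\prod r_j$.

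\medskip\noindent\emph{Step 2: equality in all four constraints.}
In every dimension,
\begin{equation}\label{eq:disk}
\beta_jq_j(x,x')=r_j^2|x|^2-|\beta_jx'-x|^2 .
\end{equation}
Suppose that $x_1,\dots,x_5\in\mathbb C$ are nonzero, that $q_j(x_j,x_{j+1})=0$ for all $j$, and that $x_5=-tx_1$ with $t>0$. Put $\eta_j=(\beta_jx_{j+1}-x_j)/\bar x_j$. Then $|\eta_j|=r_j$ by \eqref{eq:disk}, and
\[
(I+H_j)x_j=\beta_jx_{j+1},\qquad(I-H_j)x_{j+1}=\alpha_jx_j .
\]
The second equation, multiplied by $\bar x_j$, is just $q_j=0$. Since $I-H_j$ is the adjugate of $I+H_j$, we get $Mx_1=-tPx_1$ and $(\adj M)x_1=-(N/t)x_1$. Now $M+\adj M=(\tr M)I$, so \eqref{eq:trace} yields
\begin{equation}\label{eq:tight}
tP+N/t+T\le0 .
\end{equation}

\noindent\emph{Step 3: sufficiency.}
For $\beta_j>0$ let $\Omega_j=\{\zeta\in\mathbb C:|\beta_j\zeta-1|\le r_j\}$. Assume \eqref{eq:PNT} and (i), and suppose that a cycle exists. Since $x_j=0$ forces $x_{j+1}=0$, all $x_j$ are nonzero, and $x_{j+1}/x_j\in\Omega_j$ by \eqref{eq:disk}. So the compact product set $\Omega_1\Omega_2\Omega_3\Omega_4$ contains $-1$. Let $t\ge1$ be the largest number such that it contains $-t$. Each factor in a representation of $-t$ lies on the boundary of its disk, since otherwise it could be scaled up. Thus \eqref{eq:tight} holds. But
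\[
tP+N/t-(P+N)=(t-1)(P-N/t)\ge0,
\]
which contradicts \eqref{eq:PNT}. Case (ii) follows by reversal.

For the sign pattern in (iii), label the blocks so that $\alpha_4,\beta_4\le0$. Then $P,N\le0$, and $r_j<1$ for $j\le3$. The set
\[
O=\{\zeta:q_4(\zeta,-1)<0\}=\{\zeta:2\re\zeta>|\alpha_4||\zeta|^2+|\beta_4|\}
\]
is open and convex, and there is no cycle exactly when $\Omega_1\Omega_2\Omega_3\subset O$. Let $Y$ be the product of the boundaries of these three disks. For signs $\epsilon_1,\epsilon_2,\epsilon_3$ put
\[
A_\pm=\prod_{j\le3}(1\pm\epsilon_jr_j)>0,\qquad B=\beta_1\beta_2\beta_3 .
\]
The points $A_\pm/B$ lie in $Y$. Using $A_+A_-=B\alpha_1\alpha_2\alpha_3$, we find
\begin{equation}\label{eq:inO}
\frac{A_\pm}B\in O\iff\frac{|P|}{A_\pm}+\frac{|N|}{A_\mp}<2 .
\end{equation}
Also
\begin{equation}\label{eq:tanh}
\frac{A_+-A_-}{A_++A_-}=\tanh\Bigl(\sum_{j\le3}\epsilon_j\artanh r_j\Bigr).
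\end{equation}

Now assume \eqref{eq:PNT} and (iii). Choose each $\epsilon_j$ opposite to the sign of the preceding partial sum in \eqref{eq:tanh}, and then reverse all signs if necessary. The value of \eqref{eq:tanh} then lies between $0$ and $\max_{j\le3}r_j\le r_4$. Applying \eqref{eq:trace} with $\eta_j=\epsilon_jr_j$ for $j\leq3$ and $\eta_4=-r_4$ gives
\[
|P|+|N|<T\le A_++A_--r_4(A_+-A_-)\le\frac{4A_+A_-}{A_++A_-}.
\]
So one of the two inequalities in \eqref{eq:inO} holds, and $Y$ meets $O$. The set $Y$ is connected, and $q_4(\zeta,-1)$ does not vanish on it, by \eqref{eq:PNT} and \eqref{eq:tight} with $t=1$. Hence $Y\subset O$. A product is linear in each factor, so $\Omega_1\Omega_2\Omega_3$ lies in the convex hull of $Y$, and therefore in $O$.

\medskip\noindent\emph{Step 4: necessity.}
Assume that there is no cycle. Suppose first that $\beta_j\le0$ and $\alpha_l\le0$ with $j\ne l$, and relabel so that $j=4$. Each $q_k(1,\cdot)$ takes a nonnegative value on $\R$. Starting with $x_1=1$, we can thus choose real $x_2,\dots,x_l$ satisfying the first $l-1$ constraints. Setting $x_{l+1}=\dots=x_4=0$ gives a real cycle, which is a contradiction. Consequently all $\beta_j>0$, or all $\alpha_j>0$, or the signs are as in (iii).

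Let all $\beta_j>0$. Let $M_t$ be the matrix $M$ formed from $t\eta_j$, where $t\in[0,1]$. If $M_tx_1=-Px_1$ with $x_1\neq0$, then
\begin{equation}\label{eq:edge}
\beta_jx_{j+1}=(I+tH_j)x_j
\end{equation}
defines a cycle, by \eqref{eq:disk}. Take the minimizing $\eta_j$ from Step 1. Then $\det(M_t+PI)$ never vanishes, equals $(1+P)^2$ at $t=0$, and equals $P(P+N+T)$ at $t=1$. This proves \eqref{eq:PNT}.

If neither (i) nor (ii) held, we would have $N>P>0$ and some $\alpha_l<0$, so $r_l>1$. Take $\eta_l=-r_l$ and $\eta_j=r_j$ for $j\ne l$. Then $M$ is diagonal, has a negative entry, and has determinant $PN>P^2$. One diagonal entry is therefore below $-P$. The corresponding entry of $M_t$ equals $-P$ for some $t$, which gives a real cycle. So (i) or (ii) holds. The case in which all $\alpha_j>0$ follows by reversal.

Finally, let the signs be as in (iii), with $\alpha_4,\beta_4\le0$. There is no real cycle, so both inequalities in \eqref{eq:inO} hold for every choice of signs. Adding them gives
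\begin{equation}\label{eq:sum}
2\sqrt{A_+A_-(1-r_4^2)}=2\sqrt{PN}\le|P|+|N|<\frac{4A_+A_-}{A_++A_-}\le A_++A_- .
\end{equation}
It follows that $r_4>|A_+-A_-|/(A_++A_-)$. Taking all $\epsilon_j=1$ in \eqref{eq:tanh} shows that $r_4$ is the largest $r_j$, so (iii) holds.

Suppose that \eqref{eq:PNT} fails. Start from the minimizer of Step 1, where $P+N+\tr M\le0$. Rotate each nonreal $\eta_j$ with $j\le3$ to a real value. Then rotate $\eta_4$ to the value $\pm r_4$ for which $\tr M=A_++A_-+r_4|A_+-A_-|$. At the end $P+N+\tr M>0$ by \eqref{eq:sum}, so it equals zero somewhere on the way. At that point, use orthonormal coordinates in which $H_4=\operatorname{diag}(r_4,-r_4)$, and put
\[
\Gamma=B^{-1}(I+H_3)(I+H_2)(I+H_1),\qquad U=\operatorname{diag}(\beta_4,1+r_4),\qquad U'=\operatorname{diag}(1+r_4,\alpha_4).
\]
Substitution gives $q_4(Uv,U'v)=0$ for all $v$. Also
\begin{align*}
\det(U+\Gamma U')&=(1+r_4)\bigl[\beta_4+\alpha_4\det\Gamma+(1+r_4)\Gamma_{11}+(1-r_4)\Gamma_{22}\bigr]\\
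&=(1+r_4)(P+N+\tr M)/B=0 .
\end{align*}
Take $v\ne0$ in the kernel. Put $x_1=-U'v$, and define $x_2,x_3,x_4$ by \eqref{eq:edge} with $t=1$. Then $x_4=\Gamma x_1=Uv$ and $x_5=U'v$, and these are not both zero. This is a cycle, a contradiction.
\end{proof}

\begin{example}\label{ex:osp}
Let $\nu_p=\nu_c=0$. Then $d_p=d_c=1$ and $\mu=0$, so the exact condition is
\[
\rho_p,\rho_c>0,\qquad\sqrt{\delta_p}+\sqrt{\delta_c}<2\sqrt{\rho_p\rho_c}.
\]
By Theorem \ref{thm:gap} below, it is exact for $m=1$ too. For the indices $\rho_p=0.9$ and $\rho_c=1$ used in \cite[Example 7]{rxa}, that paper allows a common threshold $\delta<0.65$. The exact range is $\delta<0.9$.
\end{example}

\subsection{$L_2$-stability Analysis - One Channel}

\subsubsection{The Stability Region}

Let $\mathcal B$ be the rectangle of pairs $(k_p,k_c)$ with $|k_i-1|\le\sigma_i$, and put
\[
g(\kappa)=2\rho_p\rho_c+\kappa+2\nu_p\nu_c\kappa^2,\qquad\theta(\kappa)=g(\kappa)+\sqrt{g(\kappa)^2-d_p^2d_c^2\kappa^2}.
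\]

\begin{theorem}\label{thm:single}
Let $4\nu_i\rho_i<1$ and $\delta_i\in[0,1]$. Then $(\delta_p,\delta_c)\in\St_1$ if and only if $d_c\rho_p+d_p\nu_c>0$, the inequality $g(k_pk_c)>d_pd_ck_pk_c$ holds at the four corners of $\mathcal B$, and
\begin{equation}\label{eq:single}
\max\frac{d_c^2k_p^2}{\theta(k_pk_c)}\ \cdot\ \max\frac{d_p^2k_c^2}{\theta(k_pk_c)}<1,
\end{equation}
where both maxima are taken over those corners.
\end{theorem}

\begin{proof}
The points of $\K_1$ are given by $\hat y_i=k_iy_i$ with $k\in\mathcal B$. At such a point,
\[
-(\phi_p+\lambda\phi_c)=(\rho_p+\lambda\nu_ck_p^2)y_p^2+(k_c-\lambda k_p)y_py_c+(\lambda\rho_c+\nu_pk_c^2)y_c^2 .
\]
The discriminant of this form is
\[
F_\lambda(k)=d_c^2k_p^2\lambda^2-2g(k_pk_c)\lambda+d_p^2k_c^2 .
\]
Where $F_\lambda<0$, the coefficient of $y_p^2$ cannot vanish. Since $\mathcal B$ is connected, Lemma \ref{lem:stab}(b) holds for a given $\lambda>0$ exactly when $F_\lambda<0$ on $\mathcal B$ and $\rho_p+\lambda\nu_c>0$. The set $\{\lambda>0:F_\lambda(1,1)<0\}$, if nonempty, is an interval containing $d_p/d_c$, the geometric mean of its endpoints. The sign of $\rho_p+\lambda\nu_c$ is constant on it, and is therefore the sign of $d_c\rho_p+d_p\nu_c$.

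In either variable $k_i\ge0$, the function $F_\lambda$ is a quadratic with nonpositive linear coefficient. It is thus convex or nonincreasing in that variable, and its maximum on $\mathcal B$ is attained at a corner. At a given corner, $F_\lambda<0$ for some $\lambda>0$ exactly when $g>d_pd_ck_pk_c$. In that case $F_\lambda<0$ is equivalent to the two inequalities $d_p^2k_c^2/\theta<\lambda$ and $\lambda d_c^2k_p^2/\theta<1$. This remains true when $k_pk_c=0$. A common $\lambda$ for the four corners exists exactly when \eqref{eq:single} holds.
\end{proof}

Vertex tests are familiar as sufficient conditions for systems with time-varying real gains \cite{boyd}. Here the test is also necessary, although the gains are produced by the samplers.

\begin{example}\label{ex:passive}
Let the plant be passive, with $\nu_p=\rho_p=0$. Let $\nu_c=\rho_c=0.48$ and $\delta_p=\delta_c=\delta$. Then $d_p=1$ and $d_c=0.28$. The condition of \cite[Theorem 10]{rxa} allows no threshold at all.

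For $m\ge2$, condition (iii) holds when $\delta<1$. Inequality \eqref{eq:main} reads $0.9216+\mu^2>2.56\,\delta$, with $\mu=\max(0,0.72-2\sqrt\delta)$. The exact range is $\delta<9/25$.

For $m=1$ we have $g(\kappa)=\kappa$ and $\theta(\kappa)=1.96\kappa$. Inequality \eqref{eq:single} reads $(1+\sqrt\delta)/(1-\sqrt\delta)<7$. The exact range is $\delta<9/16$.
\end{example}

\begin{remark}
Suppose that a loop with $m$ channels uses a separate event detector for each component of $y_i$, all with threshold $\delta_i$. Its stability region is then $\St_1$. Indeed, $\phi_p+\lambda\phi_c$ is a sum over channels, which gives sufficiency. For necessity, put a scalar counterexample in one channel, and the static gains $D_i$ with zero signals in the others.
\end{remark}

\subsubsection{Comparison with Two or More Channels}

\begin{theorem}\label{thm:gap}
For all indices with $4\nu_i\rho_i<1$ and all $m\ge2$,
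\[
(\sqrt2-1)\,\St_1\ \subset\ \St_m\ \subset\ \St_1 .
\]
No constant larger than $\sqrt2-1$ works for all indices. The two regions coincide if $\nu_p\rho_p=\nu_c\rho_c$, and they always have the same points with $\delta_p\delta_c=0$.
\end{theorem}

\begin{proof}
Lemma \ref{lem:stab} gives $\St_m=\St_2\subset\St_1$.

\medskip\noindent\emph{The first inclusion.}
Let $(\delta_p,\delta_c)\in\St_1$, with multiplier $\lambda$, and put $\delta_i'=(\sqrt2-1)\delta_i$. For the thresholds $\delta_i'$, the points of $\K_2$ are given by $\hat y_i=k_iy_i$ with $k_i\in\mathbb C$ and $|k_i-1|^2\le\delta_i'$. At such a point,
\[
-(\phi_p+\lambda\phi_c)=(\rho_p+\lambda\nu_c|k_p|^2)|y_p|^2+\re\bigl[(\bar k_c-\lambda k_p)y_p\bar y_c\bigr]+(\lambda\rho_c+\nu_p|k_c|^2)|y_c|^2 .
\]
The first coefficient is positive because $(|k_p|,|k_c|)\in\mathcal B$. Choose independent random variables $K_i$ with values in $\{1-\sigma_i,1+\sigma_i\}$ and with $\mathbb EK_i^2=|k_i|^2$. The discriminant of the form above equals
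\[
\mathbb EF_\lambda(K_p,K_c)-2\lambda\bigl(\re(k_pk_c)-\mathbb EK_p\,\mathbb EK_c\bigr).
\]
The first term is negative, so it suffices to prove $\re(k_pk_c)\ge\mathbb EK_p\,\mathbb EK_c$.

Drop the subscript and let $v=|k|^2$. Since $(K-1)^2=\delta$, we have $2\mathbb EK=v+1-\delta$. Also $2\re k\ge v+1-\delta'>0$. Therefore
\begin{align*}
4\bigl(\re(k^2)-(\mathbb EK)^2\bigr)&\ge2(v+1-\delta')^2-4v-(v+1-\delta)^2\\
&=(v-1+\delta-2\delta')^2+2(6-4\sqrt2)\,\delta(1-\delta)\ \ge0 .
\end{align*}
In particular $\re k_i\ge|\im k_i|$, so $\re(k_pk_c)\ge0$. The required inequality now follows from
\[
\bigl(\re(k_pk_c)\bigr)^2=\re(k_p^2)\re(k_c^2)+\bigl(\im(k_p\bar k_c)\bigr)^2\ge(\mathbb EK_p\,\mathbb EK_c)^2 .
\]

\noindent\emph{Sharpness.}
Fix $\delta\in(\sqrt2-1,1]$, and take
\[
\nu_p=-\tfrac14,\qquad\rho_p=\delta^2-\tfrac12(1-\delta)^2>0,\qquad\nu_c=\rho_c=\tfrac12-\eps .
\]
Since $(1+\delta)^2\le8\delta$, there is $k\in\mathbb C$ with $|k|^2=2\delta$ and $2\re k=1+\delta$. It satisfies $|k-1|^2=\delta$ and $\re(k^2)=(1-\delta)^2/2$. The point $z=(1,k,k,k^2)$ has $\phi_p=0$ and $\phi_c=4\eps\delta$. Hence $(\delta,\delta)\notin\St_2$ for $0<\eps<1/2$.

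Now take $m=1$ and the thresholds $(1,1)$. At $\eps=0$ we have $\phi_c=-\frac12(y_c-\hat y_p)^2\le0$. At a nonzero point of $\K_1$ where $\phi_c=0$, we have $y_p\ne0$ and $\hat y_c=\kappa y_p$ with $0\le\kappa\le4$. There
\[
\phi_p=(\kappa^2/4-\kappa-\rho_p)y_p^2<0 .
\]
By compactness, $\phi_p+\lambda\phi_c<0$ on $\K_1\setminus\{0\}$ for a large $\lambda$, and this persists for small $\eps>0$. For such $\eps$ we have $(1,1)\in\St_1$ but $\delta\cdot(1,1)\notin\St_2$.

\medskip\noindent\emph{The cases of equality.}
Consider the minimizer in Step 1 of the proof of Theorem \ref{thm:multi}. The two samplers correspond to opposite sides of the quadrilateral. If $d_p=d_c$, the quadrilateral is an isosceles trapezoid and these two sides are parallel. They are trivially parallel if one is zero or if the minimizer is collinear. A common rotation of the $\eta_j$ preserves \eqref{eq:trace} and makes both of them real.

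With this minimizer, every cycle constructed in Step 4 is either real, or satisfies \eqref{eq:edge} at both samplers with diagonal $H_j$, possibly in the reversed labeling. By \eqref{eq:disk}, each of its two coordinates then satisfies the sampler constraints separately. The coordinates are thus points $z',z''\in\K_1$ that violate Lemma \ref{lem:stab}(c). So thresholds outside $\St_2$ are also outside $\St_1$.
\end{proof}

\subsection{$L_2$-stability Analysis - Linear Plant and Controller}

The systems in Lemma \ref{lem:tank} are nonlinear. We now construct linear counterexamples. This is harder for one channel, where the samplers impose constraints at each instant and a linear system imposes a constraint at each frequency.

\begin{theorem}\label{thm:lti}
Let $4\nu_i\rho_i<1$ and $\delta_i\in[0,1]$. Assume one of the following.
\begin{itemize}
\item[(a)] $m\ge2$ and $(\delta_p,\delta_c)\notin\St_m$.
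\item[(b)] $m=1$, $\delta_p,\delta_c>0$, and the point $(\nu_p,\rho_p,\nu_c,\rho_c,\delta_p,\delta_c)$ lies outside the closure of the set of parameters satisfying the conditions of Theorem \ref{thm:single}.
\end{itemize}
Then some admissible pair of finite-dimensional linear time-invariant systems has a regular solution, starting from the zero state, with $w\in L_2$ and $y\notin L_2$.
\end{theorem}

\begin{proof}
Introduce the wave variables
\[
a_i=2c_iu_i+(1-2\rho_iD_i)(y_i-D_iu_i),\qquad b_i=d_i(y_i-D_iu_i).
\]
Then $4c_i\omega_i=|a_i|^2-|b_i|^2$. The change of variables is invertible, and $a_i$ has a nonzero coefficient in both $u_i$ and $y_i$. Let $W_i$ be stable, strictly proper and real rational, with $\|W_i\|_\infty\le1$. The relation $b_i=W_ia_i$ defines a finite-dimensional linear system from $u_i$ to $y_i$ with feedthrough $D_iI$. By the bounded real lemma, the resulting pair is admissible. For $z\in\K_m$, we compute the wave variables with $u_p=-\hat y_c$ and $u_c=\hat y_p$.

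\medskip\noindent\emph{Step 1: reduction to a periodic signal.}
It suffices to find such $W_i$ and a periodic, piecewise continuous signal $z^*(t)\in\K_m\setminus\{0\}$ for which $b_i^*$ is the steady-state response of $W_i$ to $a_i^*$.

To see this, write $\hat y_i^*=k_i(t)y_i^*$ with measurable matrices satisfying $\|k_i(t)-I\|\le\sigma_i$. Start at the zero state and proceed over the intervals $[j,j+1)$. Let $\tilde y_i$ be the output that $a_i=a_i^*$ would produce from the state reached at time $j$. Apply Lemma \ref{lem:sampler} to $(\tilde y_i,k_i\tilde y_i)$. The system from $a_i$ to $y_i$ has invertible feedthrough. So the resulting step function $y_i$ is produced by a piecewise continuous $a_i$, and $a_i\to a_i^*$ in $L_2[j,j+1)$ as $y_i\to\tilde y_i$. We can therefore arrange that
\[
\|a_i-a_i^*\|_{L_2[j,j+1)}+\|\hat y_i-k_iy_i\|_{L_2[j,j+1)}\le2^{-j}.
\]
Since $W_i$ is stable, $b_i-b_i^*\in L_2$. Hence $u_i-u_i^*$, $y_i-y_i^*$ and $\hat y_i-\hat y_i^*$ all lie in $L_2$. Defining $w$ by \eqref{eq:loop} gives a regular solution with $w\in L_2$ and $y\notin L_2$.

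In case (a), take for $z^*$ a constant signal equal to a cycle. Then $|b_i^*|\le|a_i^*|$, so $b_i^*=C_ia_i^*$ for a matrix with $\|C_i\|\le1$. The choice $W_i(s)=C_i/(s+1)$ completes this case. From now on assume (b).

\medskip\noindent\emph{Step 2: a step wave.}
Increase all four indices by a small $\eps>0$. Lemma \ref{lem:stab}(c) still fails. For the original indices, this gives a pair for which $\phi(z')+\phi(z'')$ is nonnegative and has a positive component. Moreover, $\phi_c>0$ at $(1,1,D_c,D_c)$ and $\phi_p>0$ at $(D_p,D_p,-1,-1)$. So the convex cone generated by $\phi(\K_1)$ meets the open positive quadrant. By Carath\'eodory's theorem, we may choose $z',z''$ with both components of $\phi(z')+\phi(z'')$ positive. Since $\delta_i>0$, a small perturbation places $z'$ and $z''$ in the interior $\K^\circ$ of $\K_1$.

Let $z^0$ have period $2\pi$ and take the values $z',z'',-z',-z''$ on consecutive quarter periods. Write $f[n]$ for the $n$th Fourier coefficient of a function $f$. If $f$ is a real linear function of $z^0$, with values $f',f''$ on the first two quarters, then $f[n]=0$ for even $n$, and
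\[
|f[n]|=\frac{\sqrt2}{\pi|n|}\sqrt{f'^2+f''^2}\qquad\text{for odd }n.
\]
The wave variables of $z^0$ therefore satisfy
\begin{equation}\label{eq:dom}
|b_i[n]|<|a_i[n]|\ \text{ for odd }n,\qquad b_i[n]=0\ \text{ for even }n .
\end{equation}

\noindent\emph{Step 3: making $b$ continuous.}
Use $a=(a_p,a_c)$ and $b=(b_p,b_c)$ as coordinates on $\R^4$. The projection of $\K^\circ$ on the $b$-plane contains every $b\ne0$. Indeed, put $v_i=b_i/d_i$ and $\hat y_i=k_iy_i$, and take
\[
y_p=\frac{v_p-D_pk_cv_c}{1+D_pD_ck_pk_c},\qquad y_c=\frac{v_c+D_ck_pv_p}{1+D_pD_ck_pk_c}.
\]
For generic $k$ in the interior of $\mathcal B$, the numerators and the denominator are nonzero, and this is a point of $\K^\circ$ above $b$.

We can thus join $b(z')$ to $b(z'')$, and $b(z'')$ to $-b(z')$, by polygonal paths in this projection. Since $\K^\circ$ is open and the paths are compact, we can choose $a$ piecewise constant along them so that $(a,b)$ stays in a compact subset of $\K^\circ$. Modify $z^0$ by running through these two lifted paths, and then their negatives, during the last $\ell$ time units of the four quarters.

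The new signal $z^\ell$ satisfies $z^\ell(t+\pi)=-z^\ell(t)$, and its $b$ component is continuous. Its range lies in a compact subset of $\K^\circ$, and neither its range nor its total variation depends on $\ell\in(0,\pi/2)$. So the Fourier coefficients of its wave variables are bounded by $C/|n|$, with $C$ independent of $\ell$. They tend to those of $z^0$ as $\ell\to0$.

\medskip\noindent\emph{Step 4: restoring \eqref{eq:dom}.}
By Theorem \ref{thm:rs} and summation by parts, the series
\[
\psi(t)=\sum_{n\ge n_0}\varsigma_nn^{-2/3}\cos nt
\]
converges uniformly, and $\|\psi\|_\infty=O(n_0^{-1/6})$. Add $\psi$ to both $a_p$ and $a_c$. Fix $n_0$, independently of $\ell$, so large that the signal stays in a compact subset of $\K^\circ$ and that $\frac12n^{-2/3}>2C/n$ for $n\ge n_0$. Then \eqref{eq:dom} holds for $|n|\ge n_0$. Now fix $\ell$ so small that it also holds for the finitely many remaining $n$.

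\medskip\noindent\emph{Step 5: the transfer functions.}
The Fej\'er means of the continuous function $b_i$ converge to it uniformly. By \eqref{eq:dom}, each mean has the form $\sum_{n\in\Lambda}\gamma_{i,n}a_i[n]e^{\mathrm int}$. Here $\Lambda$ is a finite symmetric set of odd integers, $|\gamma_{i,n}|<1$ and $\gamma_{i,-n}=\bar\gamma_{i,n}$. For such a mean put
\[
W_i(s)=\sum_{n\in\Lambda}\frac{\eps\,\gamma_{i,n}}{s-\mathrm in+\eps}.
\]
This function is stable, strictly proper and real rational. At most one integer lies at distance less than $1/2$ from a given frequency. Hence $\|W_i\|_\infty\le\max_n|\gamma_{i,n}|+2\eps|\Lambda|<1$ for small $\eps>0$. Since $a_i$ is bounded and periodic,
\[
\eps\int_0^\infty e^{(\mathrm in-\eps)\tau}a_i(t-\tau)\,d\tau\longrightarrow a_i[n]e^{\mathrm int}
\]
uniformly in $t$ as $\eps\to0$. Choosing first the Fej\'er mean and then $\eps$, we make the steady-state response $b_i^*$ of $W_i$ to $a_i$ uniformly as close to $b_i$ as we wish. The signal $z^*$ with coordinates $(a,b^*)$ then stays in $\K^\circ$, and Step 1 applies.
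\end{proof}

\section{Conclusion}\label{sec:con}

For passivity indices with $4\nu\rho<1$ and thresholds in $[0,1]$, we have replaced the sufficient conditions of \cite[Theorem 10]{rxa} by exact ones. The stability region has one closed form for a single channel and another for two or more channels, and the sharp bound on the ratio between them is $1+\sqrt2$. Linear subsystems already show that the multichannel region cannot be enlarged. With positive thresholds they show the same for the single-channel region, apart from its boundary. We have not determined whether larger thresholds become admissible when both subsystems are strictly proper. Nor have we decided whether linear counterexamples exist on the boundary of the single-channel region.

\begin{thebibliography}{99}
\bibitem{hespanha} J. P. Hespanha, P. Naghshtabrizi and Y. Xu, ``A survey of recent results in networked control systems,'' \emph{Proc. IEEE}, vol. 95, 2007.
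\bibitem{tabuada} P. Tabuada, ``Event-triggered real-time scheduling of stabilizing control tasks,'' \emph{IEEE Trans. Autom. Control}, vol. 52, 2007.
\bibitem{yu} H. Yu and P. J. Antsaklis, ``Event-triggered output feedback control for networked control systems using passivity: Achieving $L_2$ stability in the presence of communication delays and signal quantization,'' \emph{Automatica}, vol. 49, 2013.
\bibitem{zhu} F. Zhu, M. Xia and P. J. Antsaklis, ``Passivity analysis and passivation of interconnected event-triggered feedback systems using passivity indices,'' \emph{Proc. IFAC World Congress}, 2014.
\bibitem{rxa} A. Rahnama, M. Xia and P. J. Antsaklis, ``QSR-dissipativity and passivity analysis of event-triggered networked control cyber-physical systems,'' arXiv:1607.00553, 2016.
\bibitem{rxa2} A. Rahnama, M. Xia and P. J. Antsaklis, ``A passivity-based design for stability and robustness in event-triggered networked control systems with communication delays, signal quantizations and packet dropouts,'' arXiv:1704.00592, 2017.
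\bibitem{khong} S. Z. Khong and A. van der Schaft, ``Converse passivity theorems,'' arXiv:1701.00249, 2017.
\bibitem{cyrus} S. Cyrus and L. Lessard, ``Unified necessary and sufficient conditions for the robust stability of interconnected sector-bounded systems,'' arXiv:1809.08742, 2018.
\bibitem{sontag} E. D. Sontag, ``Passivity gains and the `secant condition' for stability,'' \emph{Systems Control Lett.}, vol. 55, 2006.
\bibitem{arcak} M. Arcak and E. D. Sontag, ``Diagonal stability of a class of cyclic systems and its connection with the secant criterion,'' \emph{Automatica}, vol. 42, 2006.
\bibitem{pates} R. Pates, ``A generalisation of the secant criterion,'' arXiv:2305.02088, 2023.
\bibitem{polyak} B. T. Polyak, P. S. Scherbakov and S. B. Shmulyian, ``Construction of value set for robustness analysis via circular arithmetic,'' \emph{Int. J. Robust Nonlinear Control}, vol. 4, 1994.
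\bibitem{farouki} R. T. Farouki and H. Pottmann, ``Exact Minkowski products of $N$ complex disks,'' \emph{Reliable Computing}, vol. 8, 2002.
\bibitem{chaffey} T. Chaffey, F. Forni and R. Sepulchre, ``Graphical nonlinear system analysis,'' arXiv:2107.11272, 2021.
\bibitem{chen} C. Chen, W. Chen, D. Zhao, J. Chen and L. Qiu, ``A cyclic small phase theorem,'' arXiv:2312.00956, 2023.
\bibitem{yang} X. Yang, W. Chen and L. Qiu, ``The $\theta$-symmetric SRG with applications to stability of cactus dynamic networks,'' arXiv:2608.12591, 2026.
\bibitem{willems} J. C. Willems, ``Dissipative dynamical systems, Part I: General theory,'' \emph{Arch. Rational Mech. Anal.}, vol. 45, 1972.
\bibitem{hill} D. Hill and P. Moylan, ``The stability of nonlinear dissipative systems,'' \emph{IEEE Trans. Autom. Control}, vol. 21, 1976.
\bibitem{boyd} S. Boyd, L. El Ghaoui, E. Feron and V. Balakrishnan, \emph{Linear Matrix Inequalities in System and Control Theory}. SIAM, 1994.
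\bibitem{rudin} W. Rudin, ``Some theorems on Fourier coefficients,'' \emph{Proc. Amer. Math. Soc.}, vol. 10, 1959.
\bibitem{borgers} D. P. Borgers and W. P. M. H. Heemels, ``Event-separation properties of event-triggered control systems,'' \emph{IEEE Trans. Autom. Control}, vol. 59, 2014.
\bibitem{franken} M. Franken, S. Stramigioli, S. Misra, C. Secchi and A. Macchelli, ``Bilateral telemanipulation with time delays: A two-layer approach combining passivity and transparency,'' \emph{IEEE Trans. Robotics}, vol. 27, 2011.
\bibitem{megretski} A. Megretski and S. Treil, ``Power distribution inequalities in optimization and robustness of uncertain systems,'' \emph{J. Math. Systems Estim. Control}, vol. 3, 1993.
\end{thebibliography}

\end{document}
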